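\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\brn}{{\mathbb{R}^n}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\fr}{\mathcal{F}}
\newcommand{\ur}{\mathcal{U}}
\newcommand{\kr}{\mathcal{K}}
\newcommand{\tc}{\mathcal{T}}
\newcommand{\dr}{\mathcal{D}}
\newcommand{\dd}{\mathsf{d}}
\allowdisplaybreaks

\title{Compactness and Maximum Principle for Nonconvex Mean Field Type Control Problems with Fully Controlled Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean field type control problems in which the whole volatility matrix $Z$ is controlled. The running cost is the sum of a drift cost and a volatility cost. Both are regular, bounded below, of quadratic growth and strongly convex in the control. The volatility cost satisfies a nondegeneracy condition, which for $\frac\lambda2|Z-\sigma(x,m,s)|^2$ is the uniform ellipticity of $\sigma$. We assume neither convexity in the state or the measure nor any smallness. The terminal cost is any weakly lower semicontinuous functional of the law that is bounded below.

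If the value is finite, we prove that every minimizing sequence is relatively compact in the norm of the Hilbert space of controls. Optimal controls therefore exist in the strong formulation. They are feedbacks, and they are unique for generic costs. When the drift is also fully controlled, we prove a maximum principle and solve the associated forward-backward equations on any horizon without monotonicity. Under growth bounds uniform in the measure, we also obtain strong equilibria for mean field games and for their planning problem.
\end{abstract}

\noindent Subject Classification: 49J45, 49N80, 60H30, 91A16, 93E20.

\section{Introduction}

For the general theory of mean field type control and mean field games, see Bensoussan-Frehse-Yam \cite{BFY} and Carmona-Delarue \cite{CDbook}. Bensoussan-Huang-Yam \cite{BHY} formulate the control problem on a Hilbert space and prove the maximum principle for a volatility depending on the state, its law and the control. Their necessary condition is general, but their existence theorem rests on convexity of the cost functional. It requires either linear dynamics with jointly convex costs, or a convexity constant in the control above a threshold that depends on the data and the horizon. Convexity plays the same role in Carmona-Delarue \cite{CD15} and Bensoussan-Huang-Tang-Yam \cite{BHTY}. For games with volatility control, Jackson-Tangpi \cite{JT} and Mou-Zhang-Zhou \cite{MZZ} use monotonicity.

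Without convexity, Carmona-Delarue \cite{CD13} solve nondegenerate mean field forward-backward stochastic differential equations (FBSDEs). Their diffusion may not depend on the martingale integrand of the backward equation, and volatility control creates exactly this dependence. The compactness methods of Lacker \cite{La15,La17} and Djete-Possama\"i-Tan \cite{DPT} allow volatility control. They need a cost growing faster than the square of the volatility, and they give solutions on a new probability space. Optimal feedbacks can indeed lead to equations with no strong solution; see Cox-Robinson \cite{CR}.

We show that control of the volatility can take the place of convexity in the state and the measure. The basic example is
\begin{equation}\label{model}
\begin{aligned}
&dX_s=\big(f(X_s,m_s,s)+a_s\big)ds+\big(\sigma(X_s,m_s,s)+z_s\big)dw_s,\qquad m_s=\lr X_s,\\
&\text{minimize}\quad \e\int_0^T\Big[\tfrac12|a_s|^2+\tfrac\lambda2|z_s|^2+g_0(X_s,m_s,s)\Big]ds+\Psi(m_T).
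\end{aligned}
\end{equation}
Here $f,\sigma,g_0$ are nonlinear, with the regularity stated in Remark~\ref{rem:ex}, $g_0$ is bounded below, and $\sigma$ is uniformly elliptic. The functional $\Psi\not\equiv+\infty$ is only bounded below and weakly lower semicontinuous, so it may prescribe the terminal law. For every $\lambda>0$, every $T>0$ and every square integrable initial state, we prove the following.
\begin{itemize}
\item Minimizing sequences are relatively compact in the Hilbert norm. Optimal controls exist on the given probability space, and each is a feedback adapted to $(X_0,w)$ (Theorem~\ref{thm:main}).
\item The optimal control is unique after a generic perturbation of the running cost (Corollary~\ref{cor:unique}).
\item A maximum principle holds with a convex multiplier at the terminal time. If $\Psi$ is differentiable, the FBSDEs of \cite{BHY} have a strong solution (Theorem~\ref{thm:mp}).
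\item If the growth bounds are uniform in the measure, the corresponding mean field game has a strong equilibrium, and a suitable terminal cost steers it to any prescribed law with finite second moment (Theorem~\ref{thm:mfg}).
\end{itemize}
The theorems cover a class of nonquadratic costs as well. For constant $\sigma$, ellipticity is also necessary for existence to hold for all costs (Proposition~\ref{prop:sharp}).

The proof replaces the usual midpoint argument. Given two controls, we follow their midpoint up to a stopping time. We then use the volatility to send the state to one of the two original states, each with probability $\frac12$, and continue with the corresponding control. If $2Y$ is the difference of the two states, the quadratic part of the cost of this split is $\frac\lambda2|Y|^2$. To leading order, this cancels what convexity in the volatility has saved. However, a split of duration $\delta$ can be aligned with the reference noise, which saves an amount of order $|Y|\sqrt\delta$, while the delay costs only $O(\delta)$. The net gain is of order $|Y|^2$, and it leads to a Cauchy estimate (Theorem~\ref{thm:ineq}).

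The closest earlier results have no mean field terms and a constant reference volatility. With $f=g_0=0$, $\sigma$ the identity and a prescribed terminal law, \eqref{model} is the Schr\"odinger-Bass problem of Henry-Labord\`ere-Loeper-Mazhar-Pham-Touzi \cite{HLMPT} and Hasenbichler-Pammer-Thonhauser \cite{HPT}. Without drift it is the problem of Backhoff-Beiglb\"ock-Huesmann-K\"allblad \cite{BBHK}. Those works use explicit static reformulations, because the coercivity condition of Tan-Touzi \cite{TT} fails. Several of our auxiliary arguments adapt known ideas:
\begin{itemize}
\item changes of the time variable, from the calculus of variations (Ambrosio-Ascenzi-Buttazzo \cite{AAB});
\item generic uniqueness, from Ma\~n\'e \cite{Ma};
\item perturbation of the terminal state, from El Karoui-Peng-Quenez \cite{EPQ}.
\end{itemize}
Lemma~\ref{lem:mult} is close to dual attainment in weak optimal transport (Beiglb\"ock-Pammer-Riess-Schrott \cite{BPRS}). For earlier work on the planning problem, see Porretta \cite{Po} and Ren-Tan-Touzi-Yang \cite{RTTY}.

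Sections~\ref{sec:set} and \ref{sec:form} fix the notation and the problems. Section~\ref{sec:ineq} proves the main inequality for a problem with frozen measure argument, and Section~\ref{sec:solv} solves that problem. Section~\ref{sec:mf} treats mean field type control problems and games. Three lemmas are proved in the appendices.

\section{Problem Setting and Notations}\label{sec:set}

\subsection{Wasserstein space and derivatives of functionals}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $^*$ for transposition and $\lr\xi$ for the law of $\xi$. Let $\pr_2$ be the set of probability measures on $\brn$ with finite second moment. Let $W_1,W_2$ be the Wasserstein distances and $|m|_2:=W_2(m,\delta_0)$. The linear functional derivative $\frac{dk}{d\nu}$ of $k:\pr_2\to\br$ satisfies
\[
k(m')-k(m)=\int_0^1\!\!\int_\brn\frac{dk}{d\nu}\big(m+u(m'-m)\big)(\xi)\,d(m'-m)(\xi)\,du .
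\]
We also use the distance
\[
\dd(m,m'):=\sup\Big\{\int\phi\,d(m-m'):\ \phi\in C^2,\ |D\phi|\le1,\ |D^2\phi|\le1\Big\}\le W_1(m,m').
\]
The ball $\{|m|_2\le R\}$ is $W_1$-compact, so $\dd$, $W_1$ and weak convergence give it the same topology.

Let $\kr_R$ be the convex set of flows $(m_s)_{s\in[0,T]}$ in this ball such that $\dd(m_r,m_s)\le A(r)-A(s)$ for $s\le r$, for some nondecreasing $A:[0,T]\to[0,R]$. Every sequence in $\kr_R$ has a subsequence that converges in $W_1$, for each $s$, to an element of $\kr_R$. To see this, first make the functions $A^k$ converge pointwise to some $A$, by Helly's theorem. Then make the flows converge on a countable dense set containing the discontinuities of $A$. At the remaining times they are $\dd$-Cauchy.

\subsection{Hilbert spaces, Wiener process and filtrations}

Fix $T>0$, $m_0\in\pr_2$ and a linear subspace $\dr\subset\brn$ of admissible drifts. A \emph{basis} is a filtered probability space satisfying the usual conditions, with a $d$-dimensional $(\fr_s)$-Wiener process $w$ and an $\fr_0$-measurable $X_0$ of law $m_0$. It is \emph{Brownian} if the filtration is generated by $\fr_0$ and $w$. In that case all martingales are continuous and have integral representations. We write $\e_s:=\e[\,\cdot\,|\fr_s]$.

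The controls on a basis form the Hilbert space $\ur$ of progressive processes $V=(v,Z)$ with values in $\dr\times\br^{n\times d}$ and $\|V\|^2:=\e\int_0^T|V_s|^2ds<\infty$. The state of $V$ is
\begin{equation}\label{state}
X_s=X_0+\int_0^sv_r\,dr+\int_0^sZ_r\,dw_r .
\end{equation}
Its \emph{flow} is $(\lr X_s)_s$ and its \emph{terminal law} is $\lr X_T$. By It\^o's formula, the flows of a bounded set of controls lie in one $\kr_R$. The Hilbert spaces of \cite{BHY} correspond to the Brownian basis $(\brn\times\Omega,m\otimes\mathbb P)$, with $\fr_0$ generated by the label and the initial condition.

A \emph{weak control} is a basis together with a control on it. A \emph{strong rule} $F$ is a control on the basis generated by $(X_0,w)$ alone. Since it is a function of $(X_0,w)$, it can be used on every basis. For weak controls $V^k$ we write $V^k\to F$ if $\|V^k-F(X_0,w)\|\to0$, each norm being taken on the basis of $V^k$. A control is a \emph{feedback} if $V_s=\hat V(X_s,s)$ holds $ds\otimes d\mathbb P$-a.e.\ for a Borel function $\hat V$.

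We use three operations on weak controls.
\begin{itemize}
\item \emph{Mixture.} A coin tossed at time $0$ selects one of two weak controls. The new flow is the convex combination of the two flows.
\item \emph{Rotation.} If $O$ is progressive with values in the orthogonal group $O(d)$, then $(v,ZO)$, driven by $\int O^*dw$, has the same state as $V$.
\item \emph{Time change.} Let $\theta$ be deterministic, increasing and bi-Lipschitz, and put $p=\theta'$. Then $X_{\theta^{-1}(r)}$ is the state of the control equal to $(v_s/p(s),Z_s/\sqrt{p(s)})$ at $r=\theta(s)$. The filtration is $\fr_{\theta^{-1}(r)}$ and the Wiener process is $\int_0^{\theta^{-1}(r)}\sqrt p\,dw$.
\end{itemize}

\section{Formulation of the Control Problem}\label{sec:form}

\subsection{Problem formulation}

Let $L(x,m,V,s)=g(x,m,v,s)+h(x,m,Z,s)$ and $\Psi:\pr_2\to(-\infty,+\infty]$. The mean field type control problem is
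\begin{equation}\label{MF}
\inf_{V\in\ur}\ \big[J(V)+\Psi(\lr X_T)\big],\qquad J(V):=\e\int_0^TL(X_s,\lr X_s,V_s,s)\,ds .
\end{equation}
Thus the total drift and the total volatility are the control variables. Problem \eqref{model} is the case
\begin{equation}\label{quad}
\dr=\brn,\qquad g=\tfrac12|v-f(x,m,s)|^2+g_0(x,m,s),\qquad h=\tfrac\lambda2|Z-\sigma(x,m,s)|^2 .
\end{equation}
For Lipschitz $f$ and $\sigma$, the map $(a,z)\mapsto(v,Z)$ is a bi-Lipschitz bijection of $\ur$. Compactness therefore means the same thing in both sets of variables.

\subsection{Control problem with frozen measure argument}

We first study costs $L(x,V,s)=g(x,v,s)+h(x,Z,s)$ without measure argument, with a prescribed terminal law $\mu\in\pr_2$:
\begin{equation}\label{FR}
\inf\{I(V):\lr X_T=\mu\},\qquad I(V):=\e\int_0^T\big[L(X_s,V_s,s)+\gamma(X_s,s)\big]ds .
\end{equation}
The term $\gamma$ will come from the derivative in the measure, and it is only measurable in time. Define
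\[
\tc_I(\mu):=\inf\Big\{\liminf_kI(V^k):\ V^k\text{ weak controls},\ \lr X_T^k\to\mu\text{ weakly}\Big\}.
\]
A sequence of weak controls is \emph{$\mu$-minimizing for $I$} if $\lr X^k_T\to\mu$ weakly and $I(V^k)\to\tc_I(\mu)<\infty$. If $\tc_I(\mu)<\infty$, such a sequence exists by a diagonal argument. We define $\tc_J(\mu)$ and $\mu$-minimizing sequences for $J$ in the same way.

\section{A Convexity Inequality for Control Problem \eqref{FR} on Hilbert Spaces}\label{sec:ineq}

Put $\rho:=1+|x|+|V|$. Our assumptions involve constants $\lambda>0$ and $l\ge1$.

\smallskip\noindent\textbf{(A1)} Each $k\in\{g,h\}$ is Borel, is $C^2$ in $(x,V)$, and satisfies
\[
-l\le k\le l\rho^2,\qquad |D_xk|+|D_Vk|+|D^2_{xx}k|\le l\rho,\qquad |D^2_{xV}k|\le l .
\]
\textbf{(A2)} We have $D^2_{vv}g\ge l^{-1}\mathrm{Id}$ and $D^2_{ZZ}h\ge\lambda\,\mathrm{Id}$. With the same $\lambda$,
\begin{equation}\label{ND}
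\bar h(x,Z,s):=\min_{O\in O(d)}h(x,ZO,s)\le\tfrac\lambda2|Z|^2-l^{-1}|Z|+l(1+|x|)^2 .
\end{equation}
\textbf{(A3)} There is a nondecreasing $A:[0,T]\to[0,l]$ such that
\[
|L(x,V,r)-L(x,V,s)|\le\big(A(r)-A(s)\big)\rho+l(r-s)\rho^2,\qquad s\le r .
\]
The function $\gamma$ is Borel and $C^1$ in $x$, with $\gamma(0,s)=0$, $|D_x\gamma|\le l$, and $D_x\gamma$ $l$-Lipschitz in $x$.

\smallskip
Inequality \eqref{ND} is the nondegeneracy condition. In this section $c$ and $C$ denote positive constants depending only on $(l,\lambda,T,n,d)$. From (A1) and strong convexity,
\begin{equation}\label{low}
h\ge\tfrac\lambda2|Z|^2-l(1+|x|)|Z|-l,\qquad |V|^2\le C(L+2l)+C(1+|x|^2).
\end{equation}
Since $L+2l\ge0$ and $|\gamma|\le l|x|$, the inequalities of Gr\"onwall and Young give
\begin{equation}\label{coer}
\|V\|^2+\e\sup_s|X_s|^2\le C\big(1+|m_0|_2^2\big)+C\,I(V).
\end{equation}
By (A1), $I$ is Lipschitz on bounded subsets of $\ur$.

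Put $\bar L:=g+\bar h\le L$. We may rotate a weak control by a Borel choice of the minimizer in \eqref{ND}. This keeps its state and replaces $L$ by $\bar L$ in its cost. After a time change, the integrand becomes
\[
\bar L^p(x,V,s):=p\,\bar L\big(x,(v/p,Z/\sqrt p),s\big).
\]
Let $p_0:=e^{2l^2}$.

\begin{lemma}\label{lem:scale}
Under (A1) and (A2), we have $|\bar L^p-\bar L^{p'}|\le C|p-p'|\rho^2$ for $p,p'\in[\frac12,p_0]$, and
\[
\bar L^p\le\bar L-\frac{\log p}{2l}|V|+C(1+|x|)^2\log p,\qquad p\in[1,p_0].
\]
\end{lemma}

\begin{proof}
By (A1), the derivative in $p$ of $pL(x,(v/p,ZO/\sqrt p),s)$ is bounded by $C\rho^2$, uniformly in $O$. This gives the first claim.

Let $p\ge1$, omit $(x,s)$, and let $O$ attain $\bar h(Z)$. We use the strong convexity of $g$ between $0$ and $v$, and the convexity of $h-\frac\lambda2|\cdot|^2$ between $0$ and $ZO$:
\begin{align*}
p\,g(v/p)&\le g(v)+(p-1)g(0)-\frac{p-1}{2lp}|v|^2,\\
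p\,\bar h(Z/\sqrt p)&\le\bar h(Z)+(\sqrt p-1)\big(\bar h(Z)-\tfrac\lambda2|Z|^2\big)+(p-\sqrt p)h(0).
\end{align*}
The second claim follows from \eqref{ND}, from $|v|^2/p\ge|v|-p_0$, and from $\log p\le2(\sqrt p-1)\le p-1\le p_0\log p$.
\end{proof}

The next lemma shows that a delay of order $\epsilon$ costs only $O(\epsilon)$, even if $A$ has jumps.

\begin{lemma}\label{lem:delay}
Assume (A1)-(A3). For each $\epsilon\in(0,\frac12]$ there is an increasing bi-Lipschitz map $\theta=\theta_\epsilon$ on $[0,T]$ with $\theta(T)=T$ and $c\epsilon(T-s)\le\theta(s)-s\le C\epsilon$, such that for every control and every $t<T$,
\begin{align*}
&\e_t\Big[\int_t^T\bar L^{\theta'(s)}(X_s,V_s,\theta(s))\,ds+\int_{\theta(t)}^T\gamma(X_{\theta^{-1}(r)},r)\,dr\Big]\\
&\qquad\le\e_t\int_t^T(L+\gamma)(X_s,V_s,s)\,ds+C\epsilon\,\e_t\Big[1+\sup_s|X_s|^2+\int_0^T|V_s|^2ds\Big].
\end{align*}
\end{lemma}

\begin{proof}
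Define $\theta$ by
\[
\int_{\theta(s)}^Te^{-2lA(r)}dr=(1-\epsilon)\int_s^Te^{-2lA(r)}dr .
\]
The integrand lies in $[1/p_0,1]$, which gives the bounds on $\theta(s)-s$. Put $\alpha(s):=A(\theta(s))-A(s)$ and $p(s):=e^{2l\alpha(s)}\in[1,p_0]$. Then $\theta'=(1-\epsilon)p$ a.e. Since $A$ is monotone and $\theta(s)\le s+C\epsilon$, we have $\int_0^T\alpha\,ds\le C\epsilon$. By Lemma~\ref{lem:scale} and then (A3),
\begin{align*}
\bar L^{\theta'(s)}(x,V,\theta(s))&\le L(x,V,\theta(s))-\alpha(s)|V|+C\alpha(s)(1+|x|)^2+C\epsilon\rho^2\\
&\le L(x,V,s)+C\alpha(s)(1+|x|)^2+C\epsilon\rho^2 .
\end{align*}
This bounds the first integral. For $r\ge\theta(t)$, It\^o's formula applied to mollifications of $\gamma(\cdot,r)$ gives
\[
\big|\e_t[\gamma(X_r,r)-\gamma(X_{\theta^{-1}(r)},r)]\big|\le C\,\e_t\int_{\theta^{-1}(r)}^r(|v_s|+|Z_s|^2)\,ds .
\]
We integrate in $r$ and use $r-\theta^{-1}(r)\le C\epsilon$ and Fubini's theorem. Finally, $\int_t^{\theta(t)}|\gamma(X_r,r)|dr\le C\epsilon\sup_s|X_s|$.
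\end{proof}

We now give the main inequality.

\begin{theorem}\label{thm:ineq}
Assume (A1)-(A3). Let $V,V'$ be controls on the same Brownian basis, with states $X,X'$. For $R>1/T$ put
\begin{align*}
\Xi_s&:=\e_s\Big[1+\sup_r\big(|X_r|^2+|X'_r|^2\big)+\int_0^T\big(|V_r|^2+|V'_r|^2\big)dr\Big],\\
\tau_R&:=\inf\{s:\Xi_s\ge R\}\wedge(T-1/R),\\
\mathsf e&:=\tfrac12\big(I(V)+I(V')\big)-\inf\big\{I(V''):\ V''\text{ weak},\ \lr X''_T=\tfrac12(\lr X_T+\lr X'_T)\big\}.
\end{align*}
Then, with $C_R$ depending only on $(R,l,\lambda,T,n,d)$,
\[
\e\int_0^{\tau_R}|V_s-V'_s|^2ds\le C_R\,\mathsf e .
\]
\end{theorem}

\begin{proof}
Put $\bar X=\frac12(X+X')$, $\bar V=\frac12(V+V')$, $Y=\frac12(X-X')$ and $(\beta,\zeta)=\frac12(V-V')$. Let
\[
\Delta_s:=\tfrac12(L+\gamma)(X_s,V_s,s)+\tfrac12(L+\gamma)(X'_s,V'_s,s)-(L+\gamma)(\bar X_s,\bar V_s,s).
\]

\emph{Step 1: the competitor.} Let $\tau<T$ be a stopping time and let $\epsilon\in(0,\frac12]$ be $\fr_\tau$-measurable. Suppose both take finitely many values. Enlarge the space by an independent $d$-dimensional Wiener process $(B_u)_{u\le1}$, and put
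\[
S_u:=\e[\operatorname{sgn}B^1_1|\fr^B_u]=\int_0^u\varsigma\,dB^1 .
\]
Then $|S|\le1$, $\e\int_0^1\varsigma^2du=1$ and $\e\int_0^1|\varsigma|du\ge\e[S_1B^1_1]=\sqrt{2/\pi}$.

Consider one of the finitely many events on which $\tau$ has a fixed value $t$ and $\epsilon$ is constant. This event belongs to $\fr_t$. On it, put $\theta=\theta_\epsilon$ and $\delta=\theta(t)-t$, and define
\[
X''_r:=\begin{cases}
\bar X_r,&r\le t,\\
\bar X_t+S_{(r-t)/\delta}Y_t,&t\le r\le t+\delta,\\
X_{\theta^{-1}(r)}1_{\{S_1=1\}}+X'_{\theta^{-1}(r)}1_{\{S_1=-1\}},&t+\delta\le r\le T .
\end{cases}
\]
On the three intervals use the $\sigma$-algebras $\fr_r$, $\fr_t\vee\fr^B_{(r-t)/\delta}$ and $\fr_{\theta^{-1}(r)}\vee\fr^B_1$. Concatenate the increments of $w_r$, $\sqrt\delta B_{(r-t)/\delta}$ and $\int_t^{\theta^{-1}(r)}\sqrt{\theta'}dw$. The result is a Wiener process by L\'evy's characterization. Hence $X''$ is the state of a weak control. Its terminal law is $\frac12(\lr X_T+\lr X_T')$, because $S_1$ is independent of $\fr_T$. After a rotation, its cost is computed with $\bar L$.

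On the middle interval the drift is zero, the volatility has norm $\delta^{-1/2}|\varsigma||Y_t|$, and $|X''_r|^2\le\Xi_t$. By \eqref{ND}, the cost of this interval conditionally on $\fr_t$ is at most
\[
\tfrac\lambda2|Y_t|^2-l^{-1}\sqrt{2\delta/\pi}\,|Y_t|+C\delta\,\Xi_t .
\]
On the last interval we apply Lemma~\ref{lem:delay} to $V$ and to $V'$. Recall that $c\epsilon(T-t)\le\delta\le C\epsilon$. Adding the three costs and using the definition of $\mathsf e$, we obtain
\begin{equation}\label{pre}
\e\int_0^\tau\Delta_s\,ds\le\mathsf e+\e\Big[\tfrac\lambda2|Y_\tau|^2-c_1|Y_\tau|\sqrt{\epsilon(T-\tau)}+C_1\epsilon\,\Xi_\tau\Big].
\end{equation}

\emph{Step 2: choice of the delay.} By dominated convergence, \eqref{pre} holds for every $\fr_\tau$-measurable $\epsilon\in[0,\frac12]$. Choose $\sqrt\epsilon=c_1|Y_\tau|\sqrt{T-\tau}/(2C_1\Xi_\tau)$. Since $|Y_\tau|\le\Xi_\tau$, this choice is admissible after enlarging $C_1$. We get
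\begin{equation}\label{key}
\e\int_0^\tau\Delta_s\,ds\le\mathsf e+\e\Big[\Big(\frac\lambda2-c\,\frac{T-\tau}{\Xi_\tau}\Big)|Y_\tau|^2\Big].
\end{equation}
The processes $Y$ and $\Xi$ are continuous. Approximation from above extends \eqref{key} to every stopping time $\tau\le\tau_R$.

\emph{Step 3: a Gr\"onwall argument.} Let $\kappa:=1+|X|+|X'|+|V|+|V'|$. Taylor's formula and (A1)-(A3) give
\[
\Delta\ge\tfrac1{2l}|\beta|^2+\tfrac\lambda2|\zeta|^2-C|Y|(|\beta|+|\zeta|)-C\kappa|Y|^2 .
\]
Let $\tau\le\tau_R$. Then $\Xi_\tau\le R$ on $\{\tau>0\}$, and $Y_0=0$. With $c_R:=\min(c/R^2,\lambda/2)$, the last expectation in \eqref{key} is therefore at most
\[
\big(\tfrac\lambda2-c_R\big)\e|Y_\tau|^2=\big(\tfrac\lambda2-c_R\big)\e\int_0^\tau\big(2Y^*\beta+|\zeta|^2\big)ds .
\]
The terms $\frac\lambda2|\zeta|^2$ cancel and $c_R|\zeta|^2$ remains. By Young's inequality,
\[
\phi(\tau):=\e\int_0^\tau(|\beta|^2+|\zeta|^2)ds\le C_R\,\mathsf e+C_R\,\e\int_0^\tau\kappa|Y|^2ds .
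\]
For $\eta>0$ put $t_j:=\tau_R\wedge\inf\{s:\int_0^s\kappa\,dr\ge j\eta\}$. By Doob's inequality,
\[
\e\int_0^{t_j}\kappa|Y|^2ds\le\eta\sum_{i\le j}\e\sup_{s\le t_i}|Y_s|^2\le C\eta\sum_{i\le j}\phi(t_i).
\]
Choose $\eta$ with $C_RC\eta=\frac12$. Then $\phi(t_j)\le2C_R\mathsf e+\sum_{i<j}\phi(t_i)$, and so $\phi(t_j)\le2^jC_R\mathsf e$. Finally, $\Xi_s$ dominates $1+\sup_{r\le s}(|X_r|^2+|X_r'|^2)+\int_0^s(|V|^2+|V'|^2)dr$. Hence $\int_0^{\tau_R}\kappa\,ds\le C\sqrt R$, and $t_j=\tau_R$ as soon as $j\eta>C\sqrt R$.
\end{proof}

\section{Solvability of Control Problem \eqref{FR} on Hilbert Spaces}\label{sec:solv}

Theorem~\ref{thm:ineq} says nothing about concentration of the volatility at time $T$. The next lemma, proved in Appendix~\ref{app:A}, will exclude it.

\begin{lemma}\label{lem:term}
Assume (A1)-(A3). Let $V$ be a weak control. Let $\xi_0,\xi_1$ be square integrable, with $\lr\xi_0=\lr X_T$, $\e[\xi_1|\xi_0]=\xi_0$ and $q:=\e|\xi_1-\xi_0|^2>0$. Then some weak control with terminal law $\lr\xi_1$ has cost strictly less than $I(V)+\frac\lambda2q$.
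\end{lemma}

\begin{theorem}\label{thm:frozen}
Assume (A1)-(A3) and $\tc_I(\mu)<\infty$. There is a strong rule $F$ with terminal law $\mu$ and $I(F)=\tc_I(\mu)$, such that $V^k\to F$ for every sequence that is $\mu$-minimizing for $I$. Moreover, $F$ is a feedback.
\end{theorem}

\begin{proof}
\emph{Step 1: convergence in measure.} Suppose first that $(V^k)$ is $\mu$-minimizing and is defined on one Brownian basis. It is bounded by \eqref{coer}. Apply Theorem~\ref{thm:ineq} to $(V^k,V^j)$. The mixture of their terminal laws tends to $\mu$, so $\mathsf e\to0$ as $k,j\to\infty$, by the definition of $\tc_I(\mu)$. Doob's inequality gives $\mathbb P(\tau_R<T-1/R)\le C/R$, uniformly in $k,j$.

Hence $V^k$ converges in $ds\otimes d\mathbb P$-measure to some $V$, and $X^k_s$ converges in probability for each $s<T$. By boundedness, $V\in\ur$ and $V^k\rightharpoonup V$ weakly. If $X$ is the state of $V$, then $X^k_s\to X_s$ in probability for $s<T$, and $X^k_T\rightharpoonup X_T$ weakly in $L^2$.

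\emph{Step 2: the terminal time.} Along a subsequence, $(X_T,X^k_T)$ converges in law to a pair $(\xi_0,\xi_1)$ with $\lr\xi_1=\mu$. Weak convergence in $L^2$ and uniform integrability give $\e[\xi_1|\xi_0]=\xi_0$. Put $q=\e|\xi_1-\xi_0|^2$.

For $t<T$, the variable $X^k_T-X^k_t-(X_T-X_t)$ converges in law to $\xi_1-\xi_0$. Therefore
\[
\liminf_k\Big(\e\int_t^T|Z^k|^2ds\Big)^{1/2}\ge\sqrt q-\|X_T-X_t\|_{L^2}-C\sqrt{T-t}.
\]
By \eqref{low}, the cost of $V^k$ on $[t,T]$ is at least $\frac\lambda2\e\int_t^T|Z^k|^2ds-C\sqrt{T-t}$. On $[0,t]$ we use Fatou's lemma for $L$ and uniform integrability for $\gamma$. Letting $t\uparrow T$, we obtain
\[
\tc_I(\mu)\ge I(V)+\tfrac\lambda2q .
\]
Lemma~\ref{lem:term} forces $q=0$. Thus $\lr X_T=\mu$ and $I(V)=\tc_I(\mu)$.

\emph{Step 3: convergence in norm.} The nonnegative functions $L(X^k,V^k,s)+2l$ converge in measure, and their integrals converge to the integral of the limit. By Scheff\'e's lemma they are uniformly integrable. By \eqref{low}, so is $(|V^k-V|^2-C|X^k-X|^2)^+$ for a suitable $C$. This function tends to zero in measure, hence in $L^1$. Consequently
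\[
\e\int_0^t|V^k-V|^2ds\le o(1)+C\int_0^t\Big(\e\int_0^s|V^k-V|^2dr\Big)ds,
\]
and Gr\"onwall's inequality gives $\|V^k-V\|\to0$. Interlacing two sequences shows that the limit does not depend on the sequence. In particular, a Brownian basis carries at most one control with terminal law $\mu$ and cost $\tc_I(\mu)$.

\emph{Step 4: general weak controls.} Let $\mathbb B$ be the Brownian basis in which $\fr_0$ is generated by $X_0$ and an independent uniform variable $U$. From $U$ one can build a sequence of independent uniform variables.

Let $(V^k)$ be any $\mu$-minimizing sequence. Approximate $V^k$ within $1/k$ by a step control $\sum_iV_i1_{(t_i,t_{i+1}]}$, with deterministic $t_i$ and $\fr_{t_i}$-measurable $V_i$. The conditional law of $V_i$ given $(X_0,w,V_0,\dots,V_{i-1})$ depends on $w$ only through $w_{\cdot\wedge t_i}$. Sampling these laws successively with the uniform variables gives a control $\tilde V^k$ on $\mathbb B$. Jointly with $(X_0,w)$, it has the same law as the step control.

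The sequence $(\tilde V^k)$ is $\mu$-minimizing. By Steps 1-3 it converges to a control $F(X_0,U,w)$ that does not depend on $(V^k)$. Let $U',U''$ be independent uniform variables built from $U$. The uniqueness in Step 3 gives $F(X_0,U',w)=F(X_0,U'',w)$. Hence $F$ does not depend on its second argument, and it is a strong rule. Finally,
\[
\|V^k-F(X_0,w)\|\le1/k+\|\tilde V^k-F(X_0,w)\|\to0 .
\]

\emph{Step 5: the feedback property.} Let $V=F(X_0,w)$ have state $X$, and fix $t<T$. Apply Steps 1-4 on $[t,T]$ with initial law $\lr X_t$, and call the resulting rule $F^t$. Using $V$ before $t$ and $F^t(X_t,w_\cdot-w_t)$ after $t$ gives terminal law $\mu$ at a cost not exceeding $I(V)$. By uniqueness, this control is $V$.

It follows that $\e_t[\delta^{-1}\int_t^{t+\delta}V_s\,ds]$ is a function of $X_t$. For a.e.\ $t$ it tends to $V_t$ in $L^2$ as $\delta\to0$. Hence $V_t=\e[V_t|X_t]$ for a.e.\ $t$. Conditioning on $(X_s,s)$ under $ds\otimes d\mathbb P$ gives the Borel function $\hat V$.
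\end{proof}

When the drift is fully controlled, the terminal constraint has a multiplier. The proof is in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:mult}
Assume (A1)-(A3) and $\dr=\brn$, and let $\mu\in\pr_2$. Then $\tc_I(\mu)<\infty$. There is a convex, lower semicontinuous, $\mu$-integrable function $\psi:\brn\to(-\infty,+\infty]$ such that the rule $F$ of Theorem~\ref{thm:frozen} minimizes
\[
I(V)+\e\big[\psi(X_T)-\tfrac\lambda2|X_T|^2\big]
\]
over all weak controls.
\end{lemma}

\section{Application to Mean Field Type Control Problems}\label{sec:mf}

We return to Problem \eqref{MF}. From now on $\rho:=1+|x|+|m|_2+|V|$.

\smallskip\noindent\textbf{(B1)} Each $k\in\{g,h\}$ is $C^2$ in $(x,V)$, satisfies the inequalities in (A1), and is Lipschitz in $s$ with constant $l\rho^2$. It has a linear functional derivative that is $C^2$ in $\xi$, with
\[
\Big|D_\xi\frac{dk}{d\nu}\Big|+\Big|D^2_{\xi\xi}\frac{dk}{d\nu}\Big|\le l\rho,\qquad
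\Big|D_\xi\frac{dk}{d\nu}(m)-D_\xi\frac{dk}{d\nu}(m')\Big|\le l(\rho+|m'|_2)W_2(m,m'),
\]
the other arguments being fixed in the last inequality. The functions and these derivatives are jointly continuous.

\noindent\textbf{(B2)} We have $D^2_{vv}g\ge l^{-1}\mathrm{Id}$, $D^2_{ZZ}h\ge\lambda\,\mathrm{Id}$, and
\begin{equation}\label{NDm}
\min_{O\in O(d)}h(x,m,ZO,s)\le\tfrac\lambda2|Z|^2-l^{-1}|Z|+l(1+|x|+|m|_2)^2 .
\end{equation}
\textbf{(B3)} The functional $\Psi$ is bounded below. It satisfies $\Psi(\mu)\le\liminf_k\Psi(\mu_k)$ whenever $\mu_k\to\mu$ weakly with bounded second moments.

\begin{remark}\label{rem:ex}
Consider \eqref{quad}. Suppose that $f$ and $\sigma$ are Lipschitz in $s$ and have bounded continuous derivatives $D_x$, $D^2_{xx}$, $D_\xi\frac d{d\nu}$ and $D^2_{\xi\xi}\frac d{d\nu}$, the third being $W_2$-Lipschitz in $m$. Suppose that $g_0$ satisfies the conditions on $k$ in (B1). Then (B1) holds.

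If also $\sigma\sigma^*\ge c_0^2\,\mathrm{Id}$ with $c_0>0$, then (B2) holds for every $\lambda>0$. Indeed, $\max_O\operatorname{tr}(\sigma^*ZO)$ is the sum of the singular values of $\sigma^*Z$, which is at least $c_0|Z|$. Conversely, testing \eqref{NDm} with large matrices of rank one shows that it implies uniform ellipticity.

One may add to this $h$ any nonnegative convex $C^2$ function of $Z$ with Lipschitz constant below $\lambda c_0$. If the first $n$ columns of $\sigma$ are already uniformly elliptic, one may instead add any nonnegative convex $C^2$ function of the other columns whose gradient grows at most linearly. To check \eqref{NDm} in that case, first rotate $Z$ so that the other columns vanish.

Assumption (B3) holds for indicator functions of weakly closed sets. It also holds for $\int g_T(x,m)dm(x)$ if $g_T$ is bounded below and lower semicontinuous on $\brn\times(\pr_2,W_1)$.
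\end{remark}

Since $|\lr X_s|_2^2=\e|X_s|^2$, the estimate \eqref{coer} holds for $J$ with the same proof. The functional $J$ is Lipschitz on bounded sets. Moreover,
\begin{equation}\label{Lm}
|L(x,m,V,s)-L(x,m',V,s)|\le C_R(1+|x|+|V|)\,\dd(m,m'),\qquad|m|_2,|m'|_2\le R .
\end{equation}
Hence, for $(m_s)\in\kr_R$, the cost $L(x,m_s,V,s)$ satisfies (A1)-(A3) with the same $\lambda$ and a larger $l$. For a control $V$ with flow $(m_s)$, define
\[
\gamma^V(\xi,s):=\e\Big[\frac{dL}{d\nu}(X_s,m_s,V_s,s)(\xi)-\frac{dL}{d\nu}(X_s,m_s,V_s,s)(0)\Big].
\]
The next lemma connects Problems \eqref{MF} and \eqref{FR}. It is proved in Appendix~\ref{app:C}.

\begin{lemma}\label{lem:freeze}
Assume (B1) and (B2), and let $(V^k)$ be $\mu$-minimizing for $J$. Then a subsequence is $\mu$-minimizing for a functional
\begin{equation}\label{lin}
I(V)=\e\int_0^T\big[L(X_s,m_s,V_s,s)+\gamma(X_s,s)\big]ds
\end{equation}
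that satisfies (A1)-(A3), with a fixed flow $(m_s)$. If $V^k=\hat V$ for all $k$, one may take for $(m_s)$ the flow of $\hat V$, and $\gamma(\cdot,s)=\gamma^{\hat V}(\cdot,s)$ for a.e.\ $s$.
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (B1)-(B3). Assume that the infimum $\mathcal V$ of $J(V)+\Psi(\lr X_T)$ over weak controls is finite, which is automatic if $\dr=\brn$ and $\Psi\not\equiv+\infty$. Then the following hold on every basis.
\begin{enumerate}
\item[(i)] The infimum in \eqref{MF} equals $\mathcal V$ and is attained. Every minimizing sequence has a subsequence that converges in the norm of $\ur$ to an optimal control.
\item[(ii)] Every optimal control is a strong rule and a feedback.
\item[(iii)] Two optimal controls with the same flow are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\dr=\brn$, any $\mu\in\pr_2$ is reached by $Z=0$ and $v=(\xi-X_0)/T$, with an $\fr_0$-measurable $\xi$ of law $\mu$. This proves the claim about finiteness.

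By Lemma~\ref{lem:freeze} and Theorem~\ref{thm:frozen}, every $\mu$-minimizing sequence for $J$ has a subsequence converging to a strong rule $F$. This rule is a feedback with terminal law $\mu$, and $J(F)=\tc_J(\mu)$ by continuity of $J$. In particular, $\mathcal V\le\tc_J(\mu)+\Psi(\mu)$ for all $\mu$.

Let $(V^k)$ be weak controls whose total costs tend to $\mathcal V$. They are bounded, because $\Psi$ is bounded below. Along a subsequence, $\lr X^k_T\to\mu\in\pr_2$ weakly and $J(V^k)\to j$. By (B3),
\[
\mathcal V\le\tc_J(\mu)+\Psi(\mu)\le j+\Psi(\mu)\le\mathcal V .
\]
Thus $(V^k)$ is $\mu$-minimizing for $J$, and a further subsequence converges to a strong rule of total cost $\mathcal V$. A strong rule can be used on every basis, so (i) follows. Applying the argument to a constant sequence gives (ii).

For (iii), let $V,V'$ be optimal with the same flow. Add an independent fair coin to $\fr_0$ and form their mixture. It has the same flow and the same cost, so it is optimal. By (ii) it is a function of $(X_0,w)$ and does not depend on the coin. Hence $V=V'$.
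\end{proof}

Let $\mathcal E$ be the closure of $C_c^\infty(\brn\times[0,T])$ in the $C^2$ norm. It is a separable Banach space.

\begin{corollary}\label{cor:unique}
Under the assumptions of Theorem~\ref{thm:main}, the optimal control is unique, and every minimizing sequence converges to it in norm, in each of the following cases.
\begin{enumerate}
\item[(a)] We have $L=L_0(x,V,s)+G(m,s)$, and $G(\cdot,s)$ and $\Psi$ are convex along mixtures of measures. Strict convexity is not required.
\item[(b)] The cost $g$ is replaced by $g+\phi(x,s)$, where $\phi$ belongs to a certain dense $G_\delta$ subset of $\mathcal E$, which depends on the data.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) the mixture of two optimal controls is optimal, and we conclude as in the proof of (iii).

In case (b), adding $\phi$ preserves (B1) and (B2). The value $\mathcal V(\phi)$ is concave and Lipschitz on $\mathcal E$. By Mazur's theorem, a continuous concave function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set \cite{Ph}. The flow of any optimal control defines a supergradient $\phi'\mapsto\int_0^T\!\int\phi'\,dm_s\,ds$. At a point of differentiability, all optimal flows therefore agree for a.e.\ $s$, and so for all $s$ by continuity. Now use (iii).

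In both cases, convergence of minimizing sequences follows from (i).
\end{proof}

We next give the maximum principle. A bar denotes an independent copy, and $\bar\e$ is the expectation over that copy.

\begin{theorem}\label{thm:mp}
Assume (B1)-(B3), $\dr=\brn$ and $\Psi\not\equiv+\infty$, and fix a Brownian basis. Let $V=(v,Z)$ be an optimal control, with state $X$ and flow $(m_s)$. There are square integrable adapted processes $(P,Q)$ such that
\begin{equation}\label{FB}
\left\{
\begin{aligned}
&dX_s=v_s\,ds+Z_s\,dw_s,\\
&-dP_s=\Big[D_xL(X_s,m_s,V_s,s)+\bar\e\,D_\xi\frac{dL}{d\nu}(\bar X_s,m_s,\bar V_s,s)(X_s)\Big]ds-Q_s\,dw_s,\\
&P_s+D_vg(X_s,m_s,v_s,s)=0,\qquad Q_s+D_Zh(X_s,m_s,Z_s,s)=0\quad\text{a.e.}
\end{aligned}
\right.
\end{equation}
There is also a convex, lower semicontinuous, $m_T$-integrable function $\psi$ such that
\[
P_T+\lambda X_T\in\partial\psi(X_T)\quad\text{a.s.}
\]
If $\xi\mapsto\Psi(\lr\xi)$ is finite and G\^ateaux differentiable on $L^2(\fr_T)$, then $P_T$ is its gradient at $X_T$. In particular, the FBSDEs \eqref{FB} with this terminal condition have a solution adapted to $(X_0,w)$.
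\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:main}, the constant sequence $V$ is $m_T$-minimizing for $J$. Let $I$ be given by \eqref{lin} with $\gamma=\gamma^V$. By Lemma~\ref{lem:freeze}, $V$ is the rule of Theorem~\ref{thm:frozen} for $I$ and $m_T$. Let $\psi$ be given by Lemma~\ref{lem:mult}.

For $(\beta,\zeta)\in\ur$, put $Y_s=\int_0^s\beta\,dr+\int_0^s\zeta\,dw$. By dominated convergence,
\[
DI(V)(\beta,\zeta)=\e\int_0^T\big[(D_xL+D_x\gamma)^*Y+(D_vg)^*\beta+\operatorname{tr}((D_Zh)^*\zeta)\big]ds .
\]
By martingale representation, $(\beta,\zeta)\mapsto Y_T$ maps $\ur$ onto $L^2(\fr_T)$. Perturbations in its kernel leave $X_T$ unchanged, so $DI(V)$ vanishes on the kernel. Hence there is $P_T\in L^2(\fr_T)$ with $DI(V)(\beta,\zeta)=-\e[P_T^*Y_T]$.

Put $P_s=\e_s[P_T+\int_s^T(D_xL+D_x\gamma)dr]$, and let $Q$ be the integrand of its martingale part. This gives the second line of \eqref{FB}. It\^o's formula for $P^*Y$ shows that
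\[
\e\int_0^T\big[(P+D_vg)^*\beta+\operatorname{tr}((Q+D_Zh)^*\zeta)\big]ds=0
\]
for all $(\beta,\zeta)$, which is the third line.

Now compare $V$ with $V+\epsilon(\beta,\zeta)$ in Lemma~\ref{lem:mult}. Using the convexity of $\psi$, dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we get
\[
\e[\psi(X_T+Y_T)-\psi(X_T)]\ge\e[(P_T+\lambda X_T)^*Y_T].
\]
Take $Y_T=1_G(y-X_T)$, with $G\in\fr_T$ and $(y,\psi(y))$ in a countable dense subset of the graph of $\psi$. This gives the inclusion.

Finally, $J$ and $I$ have the same G\^ateaux derivative at $V$. This follows from the definition of $\gamma^V$ and dominated convergence; the computation is in \cite[Section 6]{BHY}. If $\Psi$ is differentiable, the first order condition for \eqref{MF} therefore identifies $P_T$ with its gradient. The last claim follows from Theorem~\ref{thm:main} on the basis generated by $(X_0,w)$.
\end{proof}

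For the model \eqref{model}, the forward equation in \eqref{FB} is
\[
dX_s=\big(f(X_s,m_s,s)-P_s\big)ds+\big(\sigma(X_s,m_s,s)-\lambda^{-1}Q_s\big)dw_s .
\]
No relation is required between $\lambda$ and the Lipschitz constant of the terminal condition. Ellipticity, in contrast, cannot be dropped.

\begin{proposition}\label{prop:sharp}
Let $\dr=\brn$, $X_0=0$ and $h=\frac\lambda2|Z-\sigma|^2$, where $\sigma$ is a constant matrix of rank less than $n$. There are smooth costs $g$ and $g_T$, without measure argument, for which all assumptions of Theorem~\ref{thm:main} except \eqref{NDm} hold with $\Psi(\mu)=\int g_T\,d\mu$, and no weak control is optimal.
\end{proposition}

\begin{proof}
Take a unit vector $e$ with $\sigma^*e=0$. Let $b\ge0$ be smooth on $\br$, vanish exactly at $\pm1$, and equal $(\lambda+\lambda^2)y^2$ for $|y|\ge2$. Put
\[
g=\tfrac12|v|^2+\lambda(e^*x)(e^*v)+b(e^*x),\qquad g_T=b(e^*x)-\tfrac\lambda2(e^*x)^2 .
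\]
Both functions are bounded below and have bounded second derivatives. By It\^o's formula for $(e^*X)^2$, the total cost equals
\[
\e\int_0^T\Big[\tfrac12|v_s|^2+b(e^*X_s)+\tfrac\lambda2|Z_s-ee^*Z_s-\sigma|^2\Big]ds+\e\,b(e^*X_T).
\]
It is strictly positive, because $X$ is continuous and $b(0)>0$. For the state $X_s=\sigma w_s+e\,\e_s[\operatorname{sgn}w^1_\delta]$ it is at most $\delta\max_{[-1,1]}b$. So the infimum is zero and is not attained.
\end{proof}

The same compactness applies to games, where there need not be a potential. For a flow $m=(m_s)$, put $I^m(V):=\e\int_0^TL(X_s,m_s,V_s,s)ds$. A control with flow $m$ is an \emph{equilibrium} for the terminal cost $g_T$ if it minimizes $I^m(V)+\e\,g_T(X_T,m_T)$ over all weak controls $V$.

\begin{theorem}\label{thm:mfg}
Assume (B1), (B2) and $\dr=\brn$. Assume also that the inequalities in (A1) and \eqref{NDm} hold without the term $|m|_2$.
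\begin{enumerate}
\item[(a)] Let $g_T$ be continuous in $x$, with $-l\le g_T\le l(1+|x|^2)$ and $|g_T(x,\nu)-g_T(x,\nu')|\le l(1+|x|)W_1(\nu,\nu')$. Then there is an equilibrium.
\item[(b)] For every $\mu\in\pr_2$ there is a convex, lower semicontinuous, $\mu$-integrable $\psi:\brn\to(-\infty,+\infty]$ such that the game with terminal cost $\psi(x)-\frac\lambda2|x|^2$ has an equilibrium with terminal law $\mu$.
\end{enumerate}
In both cases the equilibrium can be taken to be a strong rule and a feedback.
\end{theorem}

\begin{proof}
Let $m\in\kr_R$. In case (a) put $\Psi^m(\nu)=\int g_T(x,m_T)d\nu(x)$. In case (b) let $\Psi^m$ be $0$ at $\mu$ and $+\infty$ elsewhere. In both cases $\Psi^m$ satisfies (B3) and is convex along mixtures, and $I^m$ satisfies (A1)-(A3).

The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:unique}(a) apply to $I^m+\Psi^m$, with Theorem~\ref{thm:frozen} used directly. So there is a unique minimizer $V^m$. It is a strong rule and a feedback, and all minimizing sequences converge to it.

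The constant in \eqref{coer} does not involve the function $A$. Compare $V^m$ with $V=0$ in case (a), and with a fixed control reaching $\mu$ in case (b). The uniform growth bounds then bound $\|V^m\|$ independently of $m$ and $R$. For large $R$, the map sending $m$ to the flow of $V^m$ thus takes $\kr_R$ into itself.

Give $\kr_R$ the distance $\int_0^TW_1(m_s,m'_s)ds+W_1(m_T,m'_T)$, and identify flows at distance zero. It becomes a compact convex subset of a normed space. If $m^k\to m$, then by \eqref{Lm} and the assumption on $g_T$, the costs converge uniformly on bounded sets of controls of finite cost. Hence $(V^{m^k})$ is a minimizing sequence for $m$, and it converges to $V^m$. Schauder's theorem gives a fixed point. This proves (a). For (b), apply Lemma~\ref{lem:mult} to $I^m$ at the fixed point.
\end{proof}

\begin{remark}
Our assumptions and those of \cite{BHY} are not comparable. We need the whole volatility matrix to be controlled, second derivatives in the state, and Lipschitz dependence on time. We also need the same $\lambda$ in the convexity bound and in \eqref{NDm}. In exchange, we need no convexity in $(x,m)$, no lower bound on $\lambda$, and no regularity of $\Psi$ beyond (B3). We do not treat common noise, and we do not claim uniqueness for the FBSDEs or for the equilibria.
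\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:term}}\label{app:A}

Add an independent Wiener process $(B_u)_{u\le1}$. Choose a function $\xi$ of $(X_T,B_1)$ such that $(X_T,\xi)$ has the law of $(\xi_0,\xi_1)$. Since $\e[\xi|\fr_T]=X_T$, martingale representation in the filtration $\fr_T\vee\fr^B_u$ gives $\xi-X_T=\int_0^1\Sigma\,dB$. We have $\e\int_0^1|\Sigma|^2du=q$, and so $q_1:=\e\int_0^1|\Sigma|du>0$.

Let $\delta>0$ be small, $t=T-2\delta$ and $M=\int Z\,dw$. Put $X'_r=X_0+\int_0^rv\,ds+M'_r$, where
\[
M'_r:=\begin{cases}
M_r,&r\le t,\\
M_{t+2(r-t)},&t\le r\le t+\delta,\\
M_T+\int_0^{(r-t-\delta)/\delta}\Sigma\,dB,&t+\delta\le r\le T .
\end{cases}
\]
On the three intervals use the $\sigma$-algebras $\fr_r$, $\fr_{t+2(r-t)}$ and $\fr_T\vee\fr^B_{(r-t-\delta)/\delta}$, with the correspondingly rescaled Wiener increments. These $\sigma$-algebras contain $\fr_r$, so $v$ remains progressive. Thus $X'$ is the state of a weak control $(v,Z')$. We have $X'_T=\xi$, and $\e\sup_r|X'_r|^2$ is bounded uniformly in $\delta$.

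We rotate this control and compare the costs on $[t,T]$. Note that $\e\int_t^T|V|^2ds\to0$ as $\delta\to0$. By (A1) and the Cauchy-Schwarz inequality, the terms $g+\gamma$ differ by at most
\[
C\,\e\int_t^T(1+|X|+|X'|+|v|)(|X|+|X'|)\,ds=o(\sqrt\delta).
\]
By \eqref{ND} and \eqref{low},
\begin{align*}
\e\int_t^T\bar h(X',Z',s)\,ds&\le\tfrac\lambda2\Big(\e\int_t^T|Z|^2ds+q\Big)-l^{-1}q_1\sqrt\delta+O(\delta),\\
\e\int_t^Th(X,Z,s)\,ds&\ge\tfrac\lambda2\,\e\int_t^T|Z|^2ds-o(\sqrt\delta).
\end{align*}
The new cost is therefore at most $I(V)+\frac\lambda2q-l^{-1}q_1\sqrt\delta+o(\sqrt\delta)$. Taking $\delta$ small proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:mult}}\label{app:B}

Put $\Phi(\nu):=\tc_I(\nu)-\frac\lambda2|\nu|_2^2$. It suffices to find $\psi$ such that $\mu$ minimizes $\Phi(\nu)+\int\psi\,d\nu$ over $\pr_2$.

\emph{Step 1: properties of $\Phi$.} The controls $Z=0$, $v=(\xi-X_0)/T$ show that $\tc_I$ is bounded on bounded subsets of $\pr_2$. It is attained, by Theorem~\ref{thm:frozen}. Mixing optimal controls shows that $\Phi$ is convex along mixtures. By Lemma~\ref{lem:term},
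\begin{equation}\label{mono}
\Phi(\lr\xi_1)\le\Phi(\lr\xi_0)\quad\text{if }\ \e[\xi_1|\xi_0]=\xi_0 .
\end{equation}

Next, $\Phi$ is $W_2$-Lipschitz on bounded sets. Use the optimal rule for $\nu$ on the basis $\mathbb B$ from the proof of Theorem~\ref{thm:frozen}. With the help of $U$, choose $H\in L^2(\fr_T)$ such that $\lr(X_T+H)=\nu'$ and $\|H\|_{L^2}=W_2(\nu,\nu')$. Write $H=\e_0H+\int_0^T\zeta\,dw$. Adding $(\e_0H/T,\zeta)$ to the control gives terminal law $\nu'$ and changes the cost by at most $CW_2(\nu,\nu')$.

\emph{Step 2: finitely supported measures.} On an atomless space, let $\lr\xi=\mu$. Choose finitely valued $\xi_k\to\xi$ a.s.\ and in $L^2$. Let $\mu_k=\lr\xi_k$ have support $S_k$. Then $\mu_k$ lies in the relative interior of the simplex $\pr(S_k)$, on which $\Phi$ is convex. So there is $\psi_k^0:S_k\to\br$ such that $\mu_k$ minimizes $\Phi(\nu)+\int\psi^0_k\,d\nu$ over $\pr(S_k)$. Define
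\[
\psi_k(x):=\min\Big\{\int\psi_k^0\,d\pi:\ \pi\in\pr(S_k),\ \int y\,d\pi(y)=x\Big\},
\]
with the value $+\infty$ outside the convex hull of $S_k$. This function is convex and lower semicontinuous, and $\psi_k\le\psi^0_k$ on $S_k$.

If $\int\psi_k\,d\nu<\infty$, spread each point $x$ according to a Borel choice of a minimizing $\pi$. This turns $\nu$ into $\nu'\in\pr(S_k)$ with $\int\psi^0_k\,d\nu'=\int\psi_k\,d\nu$. By \eqref{mono}, $\Phi(\nu')\le\Phi(\nu)$. Therefore
\begin{equation}\label{disc}
\Phi(\mu_k)+\int\psi_k\,d\mu_k\le\Phi(\nu)+\int\psi_k\,d\nu,\qquad\nu\in\pr_2 .
\end{equation}

\emph{Step 3: passage to the limit.} By \eqref{disc} and Step 1,
\[
\e\psi_k(\xi_k+H)\ge\e\psi_k(\xi_k)-C\|H\|_{L^2}
\]
for $\|H\|_{L^2}\le1$, and then for all $H$ by convexity. The constant does not depend on $k$. By the Hahn-Banach theorem, the functional $\e\psi_k(\cdot)$ has a subgradient $\eta_k$ at $\xi_k$ with $\|\eta_k\|_{L^2}\le C$. Localizing as in the proof of Theorem~\ref{thm:mp} gives $\eta_k\in\partial\psi_k(\xi_k)$ a.s.

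We can therefore choose a bounded sequence $(x_k,y_k)$ with $y_k\in\partial\psi_k(x_k)$. Subtract constants so that $\psi_k(x_k)=0$. Then $\psi_k(x)\ge y_k^*(x-x_k)$.

Every sequence of extended real functions on $\brn$ has an epi-convergent subsequence \cite[Chapter 7]{RW}. Call the limit $\psi$. Epi-convergence means that $\liminf_k\psi_k(z_k)\ge\psi(z)$ whenever $z_k\to z$, and that for each $z$ there are $z_k\to z$ with $\psi_k(z_k)\to\psi(z)$. The function $\psi$ is convex and lower semicontinuous. By our normalization it has an affine minorant and is finite somewhere.

Fatou's lemma gives $\int\psi\,d\mu\le\liminf_k\int\psi_k\,d\mu_k$. If $\nu$ has finite support, move each of its atoms along such a sequence $z_k$ and use \eqref{disc}. We obtain
\[
\Phi(\mu)+\int\psi\,d\mu\le\Phi(\nu)+\int\psi\,d\nu .
\]
In particular $\psi$ is $\mu$-integrable. For general $\nu=\lr\xi'$, approximate $\xi'$ in $L^2$ by its conditional expectations on finite partitions. Jensen's inequality and the continuity of $\Phi$ complete the proof. \qed

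\section{Proof of Lemma~\ref{lem:freeze}}\label{app:C}

The sequence $(V^k)$ is bounded, so its flows $m^k$ lie in some $\kr_R$. Along a subsequence, $m^k_s\to m_s$ in $W_1$ for every $s$, with $(m_s)\in\kr_R$. The constants below do not depend on $k$.

\emph{Step 1: a bound on $\e|V^k_s|$.} For $K>0$ put $G_k:=\{s:\e|V^k_s|>K\}$ and $\eta_k:=\int_{G_k}\e|V^k_s|\,ds$. Then $|G_k|\le\eta_k/K\le C/K$. We claim that $\eta_k\to0$ if $K$ is large enough.

Take $K$ so that $|G_k|\le T/3$. Let $p=2$ on $G_k$ and $p=1-|G_k|/(T-|G_k|)$ elsewhere, and put $\theta(s)=\int_0^sp\,dr$. Then $\theta(T)=T$ and $|\theta(s)-s|\le|G_k|$. Apply this time change and a rotation to $V^k$. The resulting weak control $\tilde V^k$ has the same terminal law, and its state has law $m^k_s$ at time $\theta(s)$. By Lemma~\ref{lem:scale}, applied with the measure argument fixed, and by the Lipschitz dependence on time,
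\[
J(\tilde V^k)=\e\int_0^T\bar L^{p(s)}(X^k_s,m^k_s,V^k_s,\theta(s))\,ds\le J(V^k)-c\,\eta_k+C|G_k| .
\]
Here $c$ and $C$ do not depend on $K$. For $K\ge2C/c$ we get $\frac c2\eta_k\le J(V^k)-J(\tilde V^k)$. Since $\liminf_kJ(\tilde V^k)\ge\tc_J(\mu)$, the claim follows.

\emph{Step 2: linearization.} Put $\gamma^k:=\gamma^{V^k}$, and let $I^k$ be the functional \eqref{lin} built from $(m^k,\gamma^k)$. Let $(V'^k)$ be any bounded sequence of weak controls with flows $m'^k$ and with $m'^k_T\to\mu$ weakly.

For $\epsilon\in(0,1)$, let $V^{k,\epsilon}$ be the mixture that selects $V'^k$ with probability $\epsilon$ and $V^k$ otherwise. Its flow is $m^{k,\epsilon}=m^k+\epsilon(m'^k-m^k)$. It satisfies $W_2(m^{k,\epsilon}_s,m^k_s)\le C\sqrt\epsilon$ and $\dd(m^{k,\epsilon}_s,m^k_s)\le C\epsilon$. By (B1) and \eqref{Lm}, uniformly in $k$,
\begin{align*}
\e\int_0^TL(X^k,m^{k,\epsilon},V^k,s)\,ds&=J(V^k)+\epsilon\int_0^T\!\!\int\gamma^k\,d(m'^k_s-m^k_s)\,ds+O(\epsilon^{3/2}),\\
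\e\int_0^TL(X'^k,m^{k,\epsilon},V'^k,s)\,ds&=\e\int_0^TL(X'^k,m^k,V'^k,s)\,ds+O(\epsilon).
\end{align*}
Adding these with weights $1-\epsilon$ and $\epsilon$ gives
\[
J(V^{k,\epsilon})=J(V^k)+\epsilon\big[I^k(V'^k)-I^k(V^k)\big]+O(\epsilon^{3/2}).
\]
We have $\liminf_kJ(V^{k,\epsilon})\ge\tc_J(\mu)=\lim_kJ(V^k)$. Letting $k\to\infty$ and then $\epsilon\to0$, we obtain
\begin{equation}\label{asy}
\liminf_k\big[I^k(V'^k)-I^k(V^k)\big]\ge0 .
\end{equation}

\emph{Step 3: the limit functional.} By (B1),
\[
|D_\xi\gamma^k(\xi,s)|+|D^2_{\xi\xi}\gamma^k(\xi,s)|\le C(1+\e|V^k_s|).
\]
Hence the functions $\tilde\gamma^k:=\gamma^k1_{\{s\notin G_k\}}$ satisfy the conditions on $\gamma$ in (A3) with one common constant. Such functions form a closed bounded convex subset of $L^2(e^{-|\xi|}d\xi\,ds)$. Along a subsequence, $\tilde\gamma^k$ converges weakly to an element $\gamma$ of this set. Define $I$ by \eqref{lin}. It satisfies (A1)-(A3).

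We show that $I^k\to I$ uniformly on bounded sets of weak controls. For the terms containing $L$, this follows from \eqref{Lm} and dominated convergence. The contribution of $\gamma^k-\tilde\gamma^k$ is at most $C\eta_k$. It remains to consider the maps
\[
(m'_s)\longmapsto\int_0^T\!\!\int(\tilde\gamma^k-\gamma)\,dm'_s\,ds .
\]
They are uniformly Lipschitz for the distance $\int_0^TW_1\,ds$. They tend to zero at every flow that has a bounded density with compact support in $\brn\times[0,T]$. By truncation and mollification, such flows approximate every element of $\kr_{R'}$. Since $\kr_{R'}$ is compact, the maps tend to zero uniformly on it, for each $R'$.

The numbers $I(V^k)$ are bounded, so $\tc_I(\mu)<\infty$. Apply \eqref{asy}, along our subsequence, with a sequence $(V'^k)$ that is $\mu$-minimizing for $I$. This gives $\limsup_kI(V^k)\le\tc_I(\mu)$, so $(V^k)$ is $\mu$-minimizing for $I$.

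If the sequence is constant, Step 1 shows that $G_k$ is a null set. This gives the last assertion. \qed

\end{document}
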